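# Simple versus Cumulative Regret in Contextual Bandits: The Frontier for General Gaps and Misspecified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment can be judged by the reward it loses while running (cumulative regret) or by the policy it delivers (simple regret). Krishnamurthy, Zhan, Athey and Brunskill (2023) gave an algorithm that trades one loss against the other, and showed that it is near-optimal for well-specified models with a constant gap and a long horizon. We determine the trade-off, up to logarithmic factors, for general gap distributions, horizons and levels of misspecification. It is governed by an effective number of arms, defined through a fixed-point equation. Our algorithm needs no knowledge of the gaps, the misspecification or the horizon. It makes $O(\log T)$ oracle calls, allows continuous arms, and improves both of the earlier regret bounds. For finitely many arms, we prove matching lower bounds on the best attainable simple regret and on the cumulative regret needed to reach each attainable value.

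## 1 Introduction

A contextual bandit experiment serves two groups: its participants, and the people who later receive the policy it learns. Cumulative regret measures the loss to the first group and simple regret the loss to the second. The two conflict because an arm that usually looks poor may be best on a small, unknown set of contexts. Finding that set requires playing the arm in many places where it really is poor.

Krishnamurthy, Zhan, Athey and Brunskill [13], henceforth KZAB, quantified this conflict. Their algorithm RAPR has a parameter $\omega\in[1,K]$, where $K$ is the number of arms. It pays a factor $\sqrt\omega$ over the minimax cumulative regret and, on favorable instances, saves the same factor in simple regret. Their lower bound covers well-specified instances in which the best arm always leads by a constant. This leaves open how small the simple regret can be, how the answer depends on the gaps, and what misspecification costs. We answer these three questions.

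**Types of guarantees.** Our upper bounds hold instance by instance. They depend on the distribution of the gaps between arms, and on the function classes only through an estimation rate $\xi$ and a squared bias $B$. For finite classes of log-cardinality $d$, we have $\xi\approx d/T$. Our lower bounds fix a gap distribution and take the worst case over function classes of a given size and over instances whose gaps are at least as large.

**Overview of our guarantees.** We define an effective number of arms $\kappa(s)\le K$ and a radius $\epsilon(s)=\sqrt{s\kappa(s)}$. For every $\omega\ge1$, our algorithm attains (Theorems 1 and 2)

$$
\frac{\mathrm{CReg}_T}{T}\lesssim \sqrt{\omega K\xi}+\min\{\omega\,\epsilon(B),\sqrt{\omega KB}\},
\qquad
\text{simple regret}\lesssim\sqrt{\xi\Big(\kappa(B+\xi)+\frac K\omega\Big)}.
$$

Theorem 3 shows that no algorithm beats the floor $\sqrt{\xi\kappa(B+\xi)}$, and that the cumulative regret is optimal at every point down to that floor. Both statements hold up to logarithms.

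For comparison, suppose as KZAB do that at most $A$ arms are $\Delta$-optimal outside a $\lambda$ fraction of contexts. Let $z=\sqrt{K(B+\xi)}/\Delta\le1$. For finite classes and finitely many arms, the bounds are as follows, ignoring logarithms.

| | KZAB | This paper |
|---|---|---|
| (Simple regret)$^2/\xi$ | $A+K\lambda+K/\omega+K\sqrt\omega\,z$ | $A-1+K\lambda+K/\omega+Kz^2$ |
| Regret per round due to bias | $\sqrt{\omega KB}$ | $\min\{\sqrt{\omega KB},\ \omega\sqrt{(A-1+K\lambda)B}+\omega KB/\Delta\}$ |
| Range of $\omega$ | $[1,K]$ | $[1,\infty)$ |

The difference can be polynomial in $T$. With $B=0$ and a uniform gap, the earlier simple regret bound is never below $\sqrt{d/T}$, while the optimal rate is $Kd/(\Delta T)$. The result is also new at $\omega=1$, where a uniform gap reduces the bias term from $\sqrt{KB}\,T$ to $KBT/\Delta$.

**Overview of our algorithm.** The algorithm repeatedly halves an accuracy target $U$. To do so, it explores with inverse gap weighting at the level that makes learning fastest. A halving then costs about $Kd/U$ in regret, however many rounds it takes. The parameter $\omega$ sets how soon this cost may be paid. Between halvings, the algorithm plays a second, greedier kernel whose data are used to learn the final policy. The reward model is fitted only on data from the first kernel. Greedy sampling therefore does not amplify its bias, which is why $\epsilon(B)$ appears in the bounds.

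**Other Related Work.** Inverse gap weighting is due to Abe and Long [1] and was extended to general regression oracles in [7, 17]. Solving for its normalizer, as we do, is a variant of the log-barrier rule in [8], and a data-dependent learning rate appears in [9]. Two-sided comparison of true and estimated regret comes from [2, 17]. Testing for misspecification and then freezing the model comes from [12], which obtains the worst-case bias term $\sqrt{KB}\,T$. From KZAB we take the three-way data split, testing through policy evaluation, and the penalized final policy. Qin and Zhang [16] give a general offline-oracle framework for cumulative regret. The interaction of gaps with uniform misspecification in linear models is studied in [18].

Halving an accuracy target is standard in pure exploration [6], where the conflict with cumulative regret goes back to [4]. Li et al. [14] obtain instance-dependent PAC bounds that exploit the policy class, using polynomially many classification calls. Variances of policy differences and squared sums of square roots both occur in their design problem. Erez et al. [5] obtain a sample complexity of the form $s/\varepsilon^2+K/\varepsilon$ for $s$-sparse rewards. Fast rates under margin conditions are well known [3, 10, 15], as are localization arguments based on fixed points [11]. Our contribution is the joint dependence on the arms, the bias and the regret budget.

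### 1.1 Stochastic Contextual Bandits

We work in the model of KZAB. The arms form a measure space $(\mathcal A,\mu)$ with $K=\mu(\mathcal A)\ge2$, and $\mu$ is counting measure when $\mathcal A$ is finite. Pairs $(x_t,r_t)$, with $r_t\in[0,1]^{\mathcal A}$, are i.i.d. from $D$. The learner sees $x_t$, draws $a_t$ from a kernel $p^{(t)}(\cdot|x_t)$, and sees $r_t(a_t)$. We write $D(p)$ for the law of one observation under a kernel $p$, and $f^*(x,a)=\mathbb E[r(a)|x]$.

Kernels are identified with their $\mu$-densities, and $\mathcal P$ is the set of kernels bounded by one. A policy assigns to each context a set of arms of measure one and plays uniformly on it. For a model $f$ with values in $[0,1]$, let $\pi_f$ be its greedy policy, and put

$$
R_f(q)=\mathbb E_x\!\int qf\,d\mu,\qquad \mathrm{Reg}_f(q)=R_f(\pi_f)-R_f(q),\qquad \|f\|_p^2=\mathbb E_x\!\int pf^2\,d\mu .
$$

We drop the subscript when $f=f^*$. The learner has a model class $\mathcal F$ and a policy class $\Pi\supseteq\{\pi_f:f\in\mathcal F\}$. The best policy in $\Pi$ is $\pi^*$.

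**Objectives.** The cumulative regret is $\mathrm{CReg}_T=\sum_{t\le T}\mathrm{Reg}(p^{(t)})$. The simple regret of an output $\hat\pi\in\Pi$ is $\mathrm{Reg}_\Pi(\hat\pi)=R(\pi^*)-R(\hat\pi)$.

**Definition 1 (Relative cover).** For kernels $p,q$ and a policy $\pi$, let $W(p;q,\pi)=\mathbb E_x\int (q-\pi)^2/p\,d\mu$.

The next definition contains a switch $\sigma\in\{0,1\}$ that records the type of evaluation oracle (Section 1.2).

**Definition 2 (Effective number of arms).** For a model $f$ and $U\ge0$, let

$$
S_f(q)=\mathbb E_x\Big(\int_{\mathcal A\setminus\pi_f(x)}\sqrt{q(a|x)}\,d\mu\Big)^2,\qquad
\Phi_f(U)=\sigma+\sup\{S_f(q):q\in\mathcal P,\ \mathrm{Reg}_f(q)\le U\},
$$

and let $\Phi=\Phi_{f^*}$. For $s>0$, define $\epsilon(s)$ as the positive solution of $U^2=s\Phi(U)$, and set $\kappa(s)=\Phi(\epsilon(s))=\epsilon(s)^2/s$. Set $\epsilon(0)=0$.

If $q$ spreads mass $u$ evenly over $j$ arms other than the best one, then $S_f(q)=uj$. Thus $\Phi(U)$ counts the rival arms that can be played within a regret allowance of $U$.

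**Extending notation to continuous arms.** We keep the conventions of KZAB. The greedy policy maximizes $R_f$ over $\mathcal P$ at each context, and every $g\in\mathcal F$ equals $\max_a g(x,a)$ throughout $\pi_g(x)$. Both are automatic for finitely many arms. The second is not required of $f^*$. For continuous arms we always take $\sigma=1$.

### 1.2 Oracle Assumptions

Both oracles have a known rate $\xi(n,\delta')$ that tends to zero as $n\to\infty$. We require $n\,\xi(n,\delta')$ to be non-decreasing in $n$ and at least $\ln(2/\delta')$. Given a confidence level $\delta\in(0,1)$, put

$$
n_m=2^m,\qquad \delta_m=\frac{\delta}{50m^3},\qquad \xi_m=\xi(n_m,\delta_m).
$$

We also require $\xi_m$ to be non-increasing. The usual parametric and polynomial rates meet these conditions.

**Assumption 1 (Estimation Oracle).** There is an unknown $B\ge0$ with the following property. For every kernel $p$, given $n$ i.i.d. draws from $D(p)$, EstOracle returns $h\in\mathcal F$ such that $\|h-f^*\|_p^2\le B+\xi(n,\delta')$ with probability at least $1-\delta'$.

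**Assumption 2 (Evaluation Oracle).** EvalOracle receives models $g,h\in\mathcal F$, kernels $p,q_1,q_2\in\mathcal P$ with $p\ge\pi_g/2$, and $n$ i.i.d. draws from $D(p)$. Write $\mathrm{Adv}(q)=R(q)-R(\pi_g)$ and $\xi=\xi(n,\delta')$. With probability at least $1-6\delta'$, its estimates satisfy

$$
\begin{aligned}
|\widehat{\mathrm{Adv}}(q)-\mathrm{Adv}(q)|&\le5\sqrt{(W(p;q,\pi_g)+\sigma)\xi}+5\xi/\inf p,\\
|\widehat{\mathrm{Reg}}_f(q)-\mathrm{Reg}_f(q)|&\le5\sqrt{(\mathrm{Reg}_f(q)+\sigma)\xi}+5\xi
\end{aligned}
$$

for all $q\in\Pi\cup\{q_1,q_2\}$ and $f\in\{g,h\}$.

Assumption 1 is that of KZAB, and their evaluation oracle satisfies Assumption 2 with $\sigma=1$. For finite $\mathcal A$ and $\Pi$, inverse propensity scores and sample means satisfy it with $\sigma=0$. Appendix E verifies both claims.

## 2 Algorithm

**Action selection kernels.** For $g\in\mathcal F$, let $\Delta_g(x,a)=\max_{a'}g(x,a')-g(x,a)$. For $\gamma>0$, define

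$$
\nu_g(x,\gamma)=\min\Big\{\nu\ge\sigma:\int_{\mathcal A\setminus\pi_g(x)}\frac{d\mu(a)}{\nu+\gamma\Delta_g(x,a)}\le1\Big\},
\qquad \nu_g(\gamma)=\mathbb E_x\,\nu_g(x,\gamma).
$$

Let $w=1/(\nu_g(x,\gamma)+\gamma\Delta_g(x,a))$. The kernel $p_{g,\gamma}$ has density $w/2$ outside $\pi_g(x)$ and spreads its remaining mass uniformly on $\pi_g(x)$.

State $k$ of the algorithm consists of a model $g_k$, the target $U_k=2^{-k}$, and a cover bound $\alpha_k$. These determine

$$
\bar\alpha_k=\max\{\alpha_k,K/\omega\},\qquad \gamma_k=\alpha_k/U_k,\qquad\bar\gamma_k=\bar\alpha_k/U_k .
$$

The *learning kernel* is $p_k=p_{g_k,\gamma_k}$, and the *holding kernel* is $\bar p_k=p_{g_k,\bar\gamma_k}$.

**Algorithm 1: $\omega$ Paced Gap Weighting ($\omega$-PGW)**

*Input:* $\omega\ge1$ and $\delta$. Start with $k=0$, any $g_0\in\mathcal F$, $\alpha_0=64K$, and **safe** = True. Epoch $m=1,2,\dots$ has $n_m$ rounds and proceeds as follows.

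1. While **safe** is True and $U_k^2\ge2^{21}\bar\alpha_k\xi_m$, run *stage $k$*:
   - Play $p_k$ for three batches of $N=\lceil2^{16}n_m\xi_m\gamma_k/U_k\rceil$ rounds each.
   - Let $h=g_{k+1}$ be the output of EstOracle on the first batch.
   - Let $\hat\nu_h(\gamma)$ be the mean of $\nu_h(x,\gamma)$ over the second batch, and let $\beta=2^{-13}\alpha_k$. Set $\alpha_{k+1}=\alpha_k/2$ if $\hat\nu_h(\beta/U_{k+1})\le\beta$, and $\alpha_{k+1}=\alpha_k$ otherwise.
   - Run EvalOracle on the third batch with $g=g_k$, the model $h$, and $(q_1,q_2)=(p_{k+1},\bar p_{k+1})$.
   - If (T1)–(T3) below hold, move to state $k+1$. Otherwise stay in state $k$ and set **safe** = False.
2. Play $\bar p_k$ for the rest of the epoch.
3. Run EvalOracle on the last $n_m/2$ rounds, with $g=h=g_k$ and $q_1=q_2=\bar p_k$. With $\rho=\sqrt{2\bar\alpha_k\xi_m}/U_k$, output
$$
\hat\pi_m\in\arg\max_{\pi\in\Pi}\ \widehat{\mathrm{Adv}}(\pi)-24\rho\,\widehat{\mathrm{Reg}}_{g_k}(\pi).\tag{1}
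$$

Appendix B.1 shows that step 1 uses less than half of the epoch.

**Misspecification test.** The three conditions are

$$
\max_{\pi\in\Pi}\Big\{\widehat{\mathrm{Adv}}(\pi)+\tfrac18\widehat{\mathrm{Reg}}_{g_k}(\pi)+\tfrac18\widehat{\mathrm{Reg}}_h(\pi)\Big\}\le2U_k,\tag{T1}
$$

$$
\widehat{\mathrm{Reg}}_{g_k}(p_{h,\gamma})-\widehat{\mathrm{Adv}}(p_{h,\gamma})\le4U_k+4K/\gamma\quad\text{for }\gamma\in\{\gamma_{k+1},\bar\gamma_{k+1}\},\tag{T2}
$$

$$
\hat\nu_h(\gamma_{k+1})\le\alpha_{k+1}/4.\tag{T3}
$$

The first certifies that $\pi^*$ looks good under the new model. The second certifies that the new kernels have low regret, and the third that the new cover bound is valid.

**Computation.** There are $O(\log T)$ stages and epochs in $T$ rounds. Each stage fits one regression. With inverse propensity scores, (T1) and (1) each take one cost-sensitive classification call. Computing $\nu_g(x,\gamma)$ is a one-dimensional root search.

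## 3 Main Results

Throughout, $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide only universal constants, and $m(T)$ is the epoch containing round $T$. Theorems 1 and 2 hold on a common event.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, $\omega$-PGW satisfies for every $T$*

$$
\mathrm{CReg}_T\le O\Big(T\min\big\{\omega\,\epsilon(B),\sqrt{\omega KB}\big\}+\sum_{m\le m(T)}n_m\sqrt{\omega K\xi_m}\Big).
$$

The corresponding bound of KZAB has the bias term $\sqrt{\omega KB}\,T$ and additional logarithmic factors.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, $\omega$-PGW satisfies for every $m$*

$$
\mathrm{Reg}_\Pi(\hat\pi_m)\le O\Big(\sqrt{\xi_m\big(\kappa(B+\xi_m)+K/\omega\big)}\Big).
$$

After $T\ge2$ rounds, the last completed epoch has length at least $T/4$. Since $\kappa\le K$, the bound is never worse than the minimax order $\sqrt{K\xi_m}$.

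To compare with KZAB, consider their condition

$$
\mathbb P_x\Big(\mu\{a:f^*(x,\pi_{f^*}(x))-f^*(x,a)\le\Delta\}\le A\Big)\ge1-\lambda,\tag{2}
$$

where $A\in[1,K]$ and $f^*(x,S)$ denotes the average of $f^*(x,\cdot)$ over $S$.

**Corollary 1.** *Suppose also that (2) holds, and let $A'=A-1+\sigma+K\lambda$. Then $\epsilon(B)\lesssim\sqrt{A'B}+KB/\Delta$, and the bound of Theorem 2 gives*

$$
\mathrm{Reg}_\Pi(\hat\pi_m)\lesssim\sqrt{\xi_m\min\Big\{K,\ A'+\frac K\omega+\frac{K^2(B+\xi_m)}{\Delta^2}\Big\}} .
$$

In Theorem 2 of KZAB, the last summand is at least of order $K^{3/2}\sqrt{\omega(B+\xi_m)}/\Delta$. Corollary 1 therefore improves their result under their own oracles ($\sigma=1$), including for continuous arms.

Theorem 2 also captures structure that a single threshold $\Delta$ misses. Take $B=0$, $\sigma=0$, and gaps $0,1/K,\dots,(K-1)/K$ at every context. Cauchy–Schwarz gives $\Phi(U)\le UK(1+\ln K)$, so for large $\omega$ the simple regret is $O(K\xi_m\log K)$. When $K\xi_m\le1$, the bound of KZAB is at least of order $(K\xi_m)^{3/5}$ for every valid choice of $(A,\lambda,\Delta,\omega)$.

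We turn to lower bounds, with finitely many arms and $\sigma=0$. Fix any *reference instance* $f_0$, with any context distribution, whose gaps are at most $1/24$. This normalization keeps the constructed means away from $0$ and $1$. Write $\Phi_0,\epsilon_0,\kappa_0$ for the quantities of Definition 2 on this instance.

Call an instance *no harder than $f_0$* if:

- its context is a pair $(x,v)$, where $x$ has the reference distribution and $v$ is an independent label from a finite set;
- for every $j$, its $j$-th smallest gap at $(x,v)$ is at least the $j$-th smallest gap of $f_0$ at $x$.

Such an instance has $\Phi\le\Phi_0$ (Lemma 10), and it inherits (2) from $f_0$.

A *$(d,B)$-problem* consists of classes $\mathcal F$ and $\Pi$ of size at most $T^{5d}$, together with a finite set $\mathcal D$ of instances. Each instance must be no harder than $f_0$ and satisfy $\sup_p\min_{f\in\mathcal F}\|f-f^*\|_p^2\le B$.

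**Theorem 3.** *There is a universal $c>0$ such that the following holds. Let $d,T\in\mathbb N$, $\zeta=d/T$ and $B\ge0$, with $K(B+\zeta)\le c$.*

*(a) There is a $(d,B)$-problem on which every algorithm has, for some instance in $\mathcal D$,*

$$
\mathbb P\Big(\mathrm{Reg}_\Pi(\hat\pi)\ge c\sqrt{\zeta\,\kappa_0(B+\zeta)}\Big)\ge1/7.
$$

*(b) For every $\omega\in[1,K/\kappa_0(B+\zeta)]$ there is a $(d,B)$-problem with the following property. If an algorithm has $\mathrm{Reg}_\Pi(\hat\pi)\le\sqrt{K\zeta/\omega}$ with probability at least $0.95$ on every instance in $\mathcal D$, then on some instance in $\mathcal D$,*

$$
\mathbb E[\mathrm{CReg}_T]\ge c\,T\big(\sqrt{\omega K\zeta}+\omega\,\epsilon_0(B)\big).
$$

**Near optimal trade-off of PGW.** On a $(d,B)$-problem, the standard oracles satisfy our assumptions with $\sigma=0$, bias $3B$, and $\xi(n,\delta')=O((d\log T+\log(1/\delta'))/n)$. With $\delta=1/T$, Theorems 1 and 2 match Theorem 3 up to powers of $\log T$. In other words, the smallest attainable simple regret is

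$$
y^*=\tilde\Theta\big(\sqrt{\zeta\kappa_0(B+\zeta)}\big).
$$

For targets $y$ between this level and $\sqrt{K\zeta}$, the least cumulative regret compatible with simple regret $y$ is

$$
\tilde\Theta\Big(\frac{Kd}{y}\Big(1+\frac{\epsilon_0(B)}{y}\Big)\Big).
$$

In particular, every term of Corollary 1 is needed. For integer $A$ and $\Delta\le1/48$, Lemma 10 gives a reference instance that satisfies (2) and has $\kappa_0(s)\gtrsim\min\{K,A-1+K\lambda+K^2s/\Delta^2\}$.

**Conclusion.** The effective number of arms determines both how far simple regret can be reduced and how much misspecification adds to the cost. A single oracle-efficient algorithm attains this frontier without knowing the gaps or the bias.

**Limitations.** The upper and lower bounds differ by logarithmic factors, and the numerical constants were chosen for ease of proof. The lower bounds concern finitely many arms and use the requirement $\hat\pi\in\Pi$. They are worst-case over function classes, so particular classes may allow better rates [14].

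## A Expanded Notations

A state is *reached* if it is state $0$ or the algorithm moves to it. By construction, $\alpha_k$ and $\bar\alpha_k$ are non-increasing and at most $64K$. Also $\gamma_{k+1}\in\{\gamma_k,2\gamma_k\}$, so $\gamma_k\ge64K$ and $\gamma_k/U_k$ at least doubles with $k$.

A model $g$ is *$U$-accurate* if, for all $q\in\mathcal P$,

$$
\mathrm{Reg}_g(q)\le2\,\mathrm{Reg}(q)+U\qquad\text{and}\qquad\mathrm{Reg}(q)\le2\,\mathrm{Reg}_g(q)+U.
$$

Every model is $1$-accurate.

**Lemma 1.** *Let $u\ge1$ and $U,s>0$.*

*(a) $\Phi_f$ is non-decreasing, $\Phi_f(uU)\le u\Phi_f(U)$, and $(K-1)\min\{U,1\}\le\Phi_f(U)\le K$.*

*(b) $\epsilon(s)$ is well defined, and $U\ge\epsilon(s)$ if and only if $U^2\ge s\Phi(U)$.*

*(c) $\epsilon$ and $\kappa$ are non-decreasing, with $\epsilon(us)\le u\epsilon(s)$, $\kappa(us)\le u\kappa(s)$ and $\epsilon(s)\le\sqrt{Ks}$.*

*Proof.* Replacing $q$ by $q/u+(1-1/u)\pi_f$ divides both $\mathrm{Reg}_f$ and $S_f$ by $u$. Cauchy–Schwarz gives $S_f\le K-1$. Equality holds for the uniform kernel outside $\pi_f(x)$, whose regret is at most one. This proves (a).

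By (a), $\Phi$ is continuous on $(0,\infty)$, and $U^2/\Phi(U)$ increases strictly from $0$ to $\infty$. This proves (b) and the monotonicity in (c). Finally, $(u\epsilon(s))^2=u^2s\Phi(\epsilon(s))\ge us\Phi(u\epsilon(s))$, so $\epsilon(us)\le u\epsilon(s)$. The remaining claims follow from (a). ∎

**Lemma 2.** *If $g$ is $U$-accurate, then $\Phi(U)/8\le\Phi_g(U)\le8\Phi(U)$.*

*Proof.* Let $\{f,f'\}=\{g,f^*\}$, in either order, and let $q\in\mathcal P$. Since $q\le1$ and both greedy sets have measure one,

$$
\int_{\pi_{f'}(x)\setminus\pi_f(x)}\sqrt q\,d\mu\le\mu(\pi_f(x)\setminus\pi_{f'}(x))=\int_{\mathcal A\setminus\pi_{f'}(x)}\sqrt{\pi_f}\,d\mu .
$$

Hence $S_f(q)\le2S_{f'}(q)+2S_{f'}(\pi_f)$. If $\mathrm{Reg}_f(q)\le U$, accuracy gives $\mathrm{Reg}_{f'}(q)\le3U$ and $\mathrm{Reg}_{f'}(\pi_f)\le U$. Therefore $\Phi_f(U)\le2\Phi_{f'}(3U)+2\Phi_{f'}(U)\le8\Phi_{f'}(U)$. ∎

## B Bounding Cumulative Regret

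### B.1 High Probability Events

Consider stage $k$, run in epoch $m$. The number $2^{16}n_m\xi_m\gamma_k/U_k$ lies in $[1,n_m/32]$ and at least doubles from one stage to the next. Rounding up at most doubles it, and there are three batches. The stages of epoch $m$ therefore use at most $12n_m/32<n_m/2$ rounds.

Since $n\xi(n,\delta_m)$ is non-decreasing,

$$
\xi(N,\delta_m)\le2^{-16}U_k/\gamma_k,\qquad \xi(n_m/2,\delta_m)\le2\xi_m.\tag{3}
$$

The loop condition also gives $2^{-k}\ge\xi_m\ge2^{-m}$. Thus at most $m+1$ stages are run by the end of epoch $m$.

Given the past, each batch is i.i.d., and the objects evaluated on it are fixed. In particular, $h$ is fixed for the second batch, and $0\le\nu_h(x,\gamma)\le K-1$. For each $\gamma\in\{\beta/U_{k+1},\gamma_k,2\gamma_k\}$, Bernstein's inequality gives, with probability at least $1-\delta_m$,

$$
|\hat\nu_h(\gamma)-\nu_h(\gamma)|\le\tfrac12\nu_h(\gamma)+2K\xi(N,\delta_m)\le\tfrac12\nu_h(\gamma)+\beta/4.\tag{4}
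$$

The last step uses (3) and $KU_k/\gamma_k\le\alpha_k$.

Let $\mathcal W$ be the event that all these inequalities hold and that every oracle call in each epoch $m$ meets its guarantee with $\delta'=\delta_m$. It fails with probability at most $\sum_m(10(m+1)+6)\delta_m\le\delta$. All statements about the algorithm below are made on $\mathcal W$.

### B.2 Analyzing the Cover

**Lemma 3.** *Let $g\in\mathcal F$, $\gamma>0$ and $p=p_{g,\gamma}$.*

*(a) $p\in\mathcal P$, $p\ge\pi_g/2$, and $\mathrm{Reg}_g(p)\le K/(2\gamma)$. If $\gamma\ge K$, then $p\ge1/(4\gamma)$.*

*(b) For all $q\in\mathcal P$, $\ W(p;q,\pi_g)\le4\nu_g(\gamma)+4\gamma\,\mathrm{Reg}_g(q)$.*

*(c) For all $U>0$, $\ \min\{\nu_g(\gamma),\gamma U\}\le\Phi_g(U)\le2\nu_g(\gamma)+\gamma U$.*

*Proof.* Unmarked integrals are over $\mathcal A\setminus\pi_g(x)$. We have $\int w\le1$ and $\gamma\Delta_gw\le1$. Also $w\le1$: for finitely many arms this follows from $\int w\le1$, and otherwise from $\sigma=1$. Together with $\nu_g(x,\gamma)\le K$, these facts give (a).

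For $q\in\mathcal P$, let $J(x)=\int q/w$, so that $\mathbb EJ\le\nu_g(\gamma)+\gamma\,\mathrm{Reg}_g(q)$. We have $\int q^2/p\le2J$. On the greedy set,

$$
\int_{\pi_g(x)}\frac{(1-q)^2}{p}\le2\int_{\pi_g(x)}(1-q)=2\int q\le2J .
$$

This proves (b). By Cauchy–Schwarz, $(\int\sqrt q)^2\le J\int w\le J$. Since $\sigma\le\nu_g(\gamma)$, the upper bound in (c) follows.

For the lower bound, write $\nu=\nu_g(x,\gamma)$. At contexts where $\nu>\sigma$, minimality forces $\int w=1$. There, put density $q=\nu w^2\le w$ outside $\pi_g(x)$ and spread the remaining mass on $\pi_g(x)$. Then $(\int\sqrt q)^2=\nu$ and $\int q\Delta_g\le\nu/\gamma$. At all other contexts put $q=\pi_g$. This kernel shows that

$$
\nu_g(\gamma)\le\Phi_g(\nu_g(\gamma)/\gamma).
$$

If $\nu_g(\gamma)\le\gamma U$, the right side is at most $\Phi_g(U)$. Otherwise Lemma 1(a) bounds it by $\nu_g(\gamma)\Phi_g(U)/(\gamma U)$, which gives $\gamma U\le\Phi_g(U)$. ∎

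### B.3 Evaluation Guarantees

The first lemma concerns the fitted model, and the second the evaluation oracle.

**Lemma 4.** *Suppose $g\in\mathcal F$ is $U$-accurate, $\nu_g(\gamma)\le\gamma U$, and $\|h-f^*\|^2_{p_{g,\gamma}}\le2^{-8}U/\gamma$. Then $h$ is $U/2$-accurate.*

*Proof.* For $q\in\mathcal P$, Cauchy–Schwarz, Lemma 3(b), AM–GM and the accuracy of $g$ give

$$
|(R_h-R)(q)-(R_h-R)(\pi_g)|\le\tfrac18\sqrt{U(U+\mathrm{Reg}_g(q))}\le\tfrac1{16}\big(3U+2\,\mathrm{Reg}(q)\big).
$$

Apply this to $q$ and to $\pi_{f^*}$. We get $\mathrm{Reg}(q)\le\mathrm{Reg}_h(q)+\frac38U+\frac18\mathrm{Reg}(q)$, and so $\mathrm{Reg}(q)\le\frac87\mathrm{Reg}_h(q)+\frac37U$. Applying it to $q$ and to $\pi_h$ gives

$$
\mathrm{Reg}_h(q)\le\mathrm{Reg}(q)-\mathrm{Reg}(\pi_h)+\tfrac38U+\tfrac18\big(\mathrm{Reg}(q)+\mathrm{Reg}(\pi_h)\big)\le\tfrac98\mathrm{Reg}(q)+\tfrac38U .\qquad∎
$$

**Lemma 5.** *Let $\gamma\ge K$ and $\nu_g(\gamma)\le\gamma U$. Suppose the bounds of Assumption 2 hold with $p=p_{g,\gamma}$ and $\xi\le\rho^2U/\gamma$, where $\rho\le2^{-8}$. Then, for the $q$ and $f$ in that assumption,*

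$$
|\widehat{\mathrm{Adv}}(q)-\mathrm{Adv}(q)|\le12\rho\,(U+\mathrm{Reg}_g(q)),\qquad
|\widehat{\mathrm{Reg}}_f(q)-\mathrm{Reg}_f(q)|\le12\rho\,(U+\mathrm{Reg}_f(q)).
$$

*Proof.* We have $\sigma\le\nu_g(\gamma)\le\gamma U$. Lemma 3 gives $W+\sigma\le5\gamma(U+\mathrm{Reg}_g(q))$ and $1/\inf p\le4\gamma$. Also $\mathrm{Reg}_f(q)+\sigma\le\gamma(U+\mathrm{Reg}_f(q))$. Substitute these bounds and use $5\sqrt5\rho+20\rho^2\le12\rho$. ∎

We will repeatedly use $12\rho\le0.05$.

### B.4 Testing Safety

The next lemma holds whether or not the fitted models are accurate.

**Lemma 6.** *Every reached state $k$ satisfies, for $\gamma\in\{\gamma_k,\bar\gamma_k\}$,*

$$
\nu_{g_k}(\gamma)\le\alpha_k,\qquad \mathrm{Reg}_{g_k}(\pi^*)\le42U_k,\qquad \mathrm{Reg}_\Pi(p_{g_k,\gamma})\le13U_k+4K/\gamma .
$$

*Proof.* The claims are immediate for $k=0$. Suppose they hold for $k$ and stage $k$ passes the test. By (3), Lemma 5 applies to its third batch with $\rho=2^{-8}$.

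By (T3) and (4), $\nu_h(\gamma_{k+1})\le\alpha_{k+1}/2+\beta/2\le\alpha_{k+1}$. Since $\nu_h$ is non-increasing, the same bound holds at $\bar\gamma_{k+1}$.

Now evaluate (T1) at $\pi^*$ and apply Lemma 5. The resulting coefficient of $\mathrm{Reg}_{g_k}(\pi^*)$ is $0.95/8-0.05>0$, so that term can be dropped. This leaves

$$
\mathrm{Adv}(\pi^*)+0.1\,\mathrm{Reg}_h(\pi^*)\le2.1U_k .
$$

Both terms are non-negative, the first because $\pi_{g_k}\in\Pi$. Hence $\mathrm{Reg}_h(\pi^*)\le42U_{k+1}$ and $\mathrm{Adv}(\pi^*)\le2.1U_k$.

Finally, Lemma 5 shows that the left side of (T2) is at least $-\mathrm{Adv}(p_{h,\gamma})-0.1U_k$. Therefore

$$
\mathrm{Reg}_\Pi(p_{h,\gamma})=\mathrm{Adv}(\pi^*)-\mathrm{Adv}(p_{h,\gamma})\le6.2U_k+4K/\gamma\le13U_{k+1}+4K/\gamma.\qquad∎
$$

### B.5 Inductive Argument

Let $U^\circ=\epsilon(2^{26}B)\le2^{26}\epsilon(B)$. Define $k^*=\min\{k:U_k<U^\circ\}$, with $k^*=\infty$ when $B=0$.

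**Lemma 7.** *Every stage $k<k^*$ that is run passes the test. In every reached state $k\le k^*$, the model $g_k$ is $U_k$-accurate and*

$$
64\,\Phi(U_k)\le\alpha_k\le2^{17}\Phi(U_k).\tag{5}
$$

*Proof.* State $0$ has these properties because $K/2\le\Phi(1)\le K$. Suppose state $k<k^*$ has them and stage $k$ is run. Write $U=U_k$ and $U'=U/2$.

*Accuracy.* Lemma 1(b) and (5) give $B\le2^{-26}U^2/\Phi(U)\le2^{-9}U/\gamma_k$. By Assumption 1 and (3), $\|h-f^*\|_{p_k}^2\le2^{-8}U/\gamma_k$. Lemmas 6 and 4 then show that $h$ is $U'$-accurate.

*The cover bound.* We apply Lemma 3(c) at $\gamma=\beta/U'$, followed by Lemma 2.

If $\alpha_k$ is halved, (4) gives $\nu_h(\gamma)\le2.5\beta$. Hence $\Phi(U')\le8\Phi_h(U')\le48\beta\le\alpha_{k+1}/64$. Also $\alpha_{k+1}\le2^{16}\Phi(U)\le2^{17}\Phi(U')$.

If $\alpha_k$ is kept, (4) gives $\nu_h(\gamma)\ge\beta/2$. Hence $\Phi(U')\ge\Phi_h(U')/8\ge\beta/16=2^{-17}\alpha_{k+1}$. Also $64\Phi(U')\le64\Phi(U)\le\alpha_{k+1}$. So (5) holds for $k+1$ in both cases.

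*The test.* We now have $\Phi_h(U')\le\alpha_{k+1}/8<\gamma_{k+1}U'$. Lemma 3(c) gives $\nu_h(\gamma_{k+1})\le\alpha_{k+1}/8$, and (4) yields (T3).

Let $q$ be any evaluated kernel and put $r=\mathrm{Reg}(q)$. Accuracy gives $-r\le\mathrm{Adv}(q)\le U-r$, and $\mathrm{Reg}_f(q)\le2r+U$ for $f\in\{g_k,h\}$. By Lemma 5,

$$
-1.1r-0.1U\le\widehat{\mathrm{Adv}}(q)\le1.1U-0.9r,\qquad\widehat{\mathrm{Reg}}_f(q)\le2.1r+1.1U .
$$

The left side of (T1) is therefore at most $1.375U$. For $q=p_{h,\gamma}$, the accuracy of $h$ and Lemma 3(a) give $r\le K/\gamma+U/2$. The left side of (T2) is then at most $3.2r+1.2U\le3.2K/\gamma+2.8U$. ∎

### B.6 Bounding Exploration and Cumulative Regret

*Proof of Theorem 1.* Let $k$ be a reached state and $j=\min\{k,k^*\}$. Lemma 7 gives

$$
\mathrm{Reg}(\pi^*)\le\mathrm{Reg}(\pi_{g_j})\le U_j\le U_k+U^\circ.
$$

Combine this with Lemma 6 and $\bar\gamma_kU_k\le64K$ to get

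$$
\mathrm{Reg}(p_{g_k,\gamma})\le U^\circ+900K/\gamma\qquad\text{for }\gamma\in\{\gamma_k,\bar\gamma_k\}.\tag{6}
$$

The terms $U^\circ$ sum to $O(T\epsilon(B))$. This is within the claimed bound because $\epsilon(B)\le\sqrt{KB}$ and $\omega\ge1$. It remains to sum $K/\gamma$ over the rounds of each epoch $m$.

*Learning rounds.* Stage $k$ contributes $3NK/\gamma_k\lesssim n_m\xi_mK/U_k$. The loop condition implies $U_k\ge\sqrt{K\xi_m/\omega}$. Since $1/U_k$ grows geometrically, the stages of the epoch together contribute $O(n_m\sqrt{\omega K\xi_m})$.

*Holding rounds.* Let $k$ be the state in step 2. Each round contributes

$$
\frac K{\bar\gamma_k}=\frac{KU_k}{\bar\alpha_k}\le\min\Big\{\omega U_k,\ \sqrt{\omega K\,U_k^2/\bar\alpha_k}\Big\}.
$$

If **safe** is True, then $U_k^2/\bar\alpha_k<2^{21}\xi_m$, and the contribution is $O(\sqrt{\omega K\xi_m})$. Otherwise $k\ge k^*$ by Lemma 7. In that case $U_k<U^\circ$, and by (5) and Lemma 1(b),

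$$
\frac{U_k^2}{\bar\alpha_k}\le\frac{U_k}{\gamma_k}\le\frac{U_{k^*}}{\gamma_{k^*}}\le\frac{U_{k^*}^2}{64\,\Phi(U_{k^*})}\le2^{20}B .
$$

The contribution is then $O(\min\{\omega\epsilon(B),\sqrt{\omega KB}\})$. Summing over epochs, with $\sum_{m\le m(T)}n_m\le2T$, completes the proof. ∎

## C Bounding Simple Regret

We first bound the cover of the holding kernel.

**Lemma 8.** *The state $k$ at the end of epoch $m$ satisfies $\bar\alpha_k\lesssim\kappa(B+\xi_m)+K/\omega$.*

*Proof.* We may assume $\bar\alpha_k=\alpha_k$. If $k\ge k^*$, then

$$
\alpha_k\le\alpha_{k^*}\le2^{17}\Phi(U^\circ)=2^{17}\kappa(2^{26}B).
$$

If $k<k^*$, no test has failed, so $U_k^2<2^{21}\alpha_k\xi_m\le2^{38}\xi_m\Phi(U_k)$. Hence $U_k<\epsilon(2^{38}\xi_m)$ and $\alpha_k\le2^{17}\kappa(2^{38}\xi_m)$. Lemma 1(c) finishes both cases. ∎

*Proof of Theorem 2.* Let $k$ be the state at the end of epoch $m$. By Lemma 8, it suffices to show

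$$
\mathrm{Reg}_\Pi(\hat\pi_m)\lesssim\rho U_k=\sqrt{2\bar\alpha_k\xi_m}.
$$

If $k\ge1$, stage $k-1$ was run in some epoch $m'\le m$. Then $U_k^2\ge2^{19}\bar\alpha_{k-1}\xi_{m'}\ge2^{19}\bar\alpha_k\xi_m$, so $\rho\le2^{-9}$. If $k=0$ and $\rho>2^{-8}$, the claim holds because regret is at most one. We may therefore assume $\rho\le2^{-8}$.

By (3) and Lemma 6, Lemma 5 applies to step 3 with $\gamma=\bar\gamma_k$. Let $Q$ be the objective in (1). For every $\pi\in\Pi$,

$$
\mathrm{Adv}(\pi)-38\rho\,(U_k+\mathrm{Reg}_{g_k}(\pi))\le Q(\pi)\le\mathrm{Adv}(\pi)+14\rho U_k .
$$

The upper bound holds because the penalty is at least $22.8\rho\,\mathrm{Reg}_{g_k}(\pi)-1.2\rho U_k$. Now use $Q(\hat\pi_m)\ge Q(\pi^*)$ and $\mathrm{Reg}_{g_k}(\pi^*)\le42U_k$ to obtain $\mathrm{Reg}_\Pi(\hat\pi_m)\le(14+38\cdot43)\rho U_k$. ∎

Corollary 1 follows from Theorem 2 and the next lemma.

**Lemma 9.** *Under Assumption 1 and (2), every positive $s\ge B$ satisfies $\kappa(s)\lesssim A'+K^2s/\Delta^2$.*

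*Proof.* It suffices to show

$$
\Phi(U)\lesssim A'+KU/\Delta\qquad\text{at }U=2^{13}\epsilon(s).\tag{7}
$$

Indeed, (7) gives $\kappa(s)\lesssim A'+K\sqrt{s\kappa(s)}/\Delta$, and the claim follows by AM–GM.

*Finitely many arms.* Let $\mathrm{Reg}(q)\le U$, and let $u(x)$ be the mass that $q$ gives to arms with gap above $\Delta$. Then $\mathbb Eu\le U/\Delta$. On the event in (2), Cauchy–Schwarz bounds the integrand of $S_{f^*}(q)$ by $2(A-1)+2Ku(x)$. Elsewhere the integrand is at most $K$. This proves (7).

*Continuous arms.* We first find a $U$-accurate model in $\mathcal F$. Suppose $g\in\mathcal F$ is $V$-accurate for some $V\ge U$, and put $\gamma=9\Phi(V)/V$. Lemmas 2 and 3(c) give $\nu_g(\gamma)\le\gamma V$. Since $V\ge\epsilon(2^{13}s)$,

$$
B\le2^{-13}V^2/\Phi(V)<2^{-8}V/\gamma.
$$

Assumption 1 with large $n$, followed by Lemma 4, shows that $\mathcal F$ contains a $V/2$-accurate model. Starting from $V=2^jU\ge1$ and iterating gives a $U$-accurate $g\in\mathcal F$.

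The next step adapts KZAB's bound on the size of their arm sets. Let $C(x)=\{a:\Delta_g(x,a)\le\Delta/4\}$. Let $E$ be the set of contexts in the event of (2) for which $\mu(C(x))\ge A+1$. On $E$, the arms of $C(x)$ with true gap above $\Delta$ have measure at least one. Let $q_0\in\mathcal P$ be uniform on those arms for $x\in E$, and equal to $\pi_g$ elsewhere. Then

$$
\Delta\,\mathbb P(E)\le\mathrm{Reg}(q_0)\le2\,\mathrm{Reg}_g(q_0)+U\le\Delta\,\mathbb P(E)/2+U,
$$

so $\mathbb P(E)\le2U/\Delta$. Splitting the arms into $C(x)$ and its complement, as in the finite case, gives $\Phi_g(U)\le1+2A+K\lambda+10KU/\Delta$. Since $\sigma=1$ here, Lemma 2 yields (7). ∎

## D Lower Bound

In this appendix the arms are finite and $\sigma=0$. The constant $c$ is taken sufficiently small, which also makes $T\ge1/c$ large. As in [9, 13], we use independent blocks of contexts and a prior that leaves each block unperturbed with probability one half. The perturbations here are shaped by the reference gaps and allow misspecified classes.

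### D.1 Basic Technical Results

**Lemma 10.** *(a) An instance no harder than $f_0$ has $\Phi\le\Phi_0$, and hence $\epsilon\le\epsilon_0$ and $\kappa\le\kappa_0$.*

*(b) Let $A$ be an integer and $\Delta\le1/48$. Some reference instance satisfies (2) and has $\kappa_0(s)\gtrsim\min\{K,A-1+K\lambda+K^2s/\Delta^2\}$ for all $s>0$.*

*Proof.* (a) Given a kernel, move the mass on the $j$-th best arm at $(x,v)$ to the $j$-th best arm of $f_0$ at $x$, and average over $v$. The regret does not increase. The functional $S$ does not decrease, because $q\mapsto(\sum_a\sqrt{q_a})^2$ is concave.

(b) With probability $\lambda$, let all arms tie. Otherwise let $A$ arms tie for best and give the others gap $2\Delta$. Playing uniformly on the tied rivals shows $\Phi_0\ge\max\{A-1,\lambda(K-1)\}$. Spreading mass $\min\{1,U/(2\Delta)\}$ over all rivals shows $\Phi_0(U)\ge(K-1)\min\{1,U/(2\Delta)\}$. Substitute $U=\sqrt{s\kappa_0(s)}$ and solve for $\kappa_0(s)$. ∎

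We also use the standard bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le\frac{16}3(a-b)^2$ for $b\in[1/4,3/4]$.

### D.2 Construction

Let $a^*(x)$ and $\Delta_0(x,a)$ be the best arm and the gaps of $f_0$, and let $M=T^2$. A *design* assigns to each $x$ and each $a\ne a^*(x)$:

- a number $\eta(x,a)\in(0,1/8]$ with $\eta\ge\Delta_0$;
- a multiple $\chi(x,a)\ge0$ of $1/M$, with $\sum_a\chi(x,a)\le1/4$.

Set $\eta=\chi=0$ at $a^*(x)$. The *gain* of the design is $G=\mathbb E_x\sum_a\chi\eta$.

Choose $b(x,\cdot):\mathbb Z_M\to\mathcal A$ that takes each value $a\ne a^*(x)$ exactly $M\chi(x,a)$ times and otherwise equals $a^*(x)$. Contexts are triples $(x,i,l)$, where the block $i\in[d]$ and the label $l\in\mathbb Z_M$ are uniform and independent. Let $\Theta=(\mathbb Z_M\cup\{\perp\})^d$. For $\theta\in\Theta$, define

$$
\pi_\theta(x,i,l)=\begin{cases}b(x,l+\theta_i),&\theta_i\ne\perp,\\ a^*(x),&\theta_i=\perp,\end{cases}
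\qquad e_\theta(x,i,l,a)=\eta(x,a)\,\mathbb I\{a=\pi_\theta(x,i,l)\}.
$$

For a strength $u\in(0,1]\cup\{3\}$, instance $\theta$ has Bernoulli rewards with means

$$
f_\theta=f^\circ+ue_\theta\in[1/4,3/4],\qquad\text{where } f^\circ=1/2-2\eta.
$$

If $u\le1$, then $a^*$ is best and every other arm has gap at least $\eta$. If $u=3$, then $\pi_\theta$ is optimal, and the gaps are at least $\eta$ after exchanging the arms $a^*$ and $\pi_\theta$. Each instance is therefore no harder than $f_0$.

Define the missed gain $L_\theta(\pi)=R_{e_\theta}(\pi_\theta)-R_{e_\theta}(\pi)\in[0,G]$. We use two choices of function classes.

**Well-specified classes ($u=3$).** Take $\mathcal F=\{f_\theta\}_{\theta\in\Theta}$ and $\Pi=\{\pi_\theta\}_{\theta\in\Theta}$. Missing a boosted arm $a$ costs at least $\eta(x,a)$, so $\mathrm{Reg}_\Pi\ge L_\theta$.

**Misspecified classes ($u\le1$).** Take $\mathcal F=\{f_\theta+3e_{\theta'}:\theta\in\Theta,\ \theta'\in\mathbb Z_M^d\}$. The greedy policy of $f_\theta+3e_{\theta'}$ is $\pi_{\theta'}$, and we let $\Pi$ consist of these policies. They all have value $1/2-2G$ under $f^\circ$, and one of them agrees with $\pi_\theta$ on every block with $\theta_i\ne\perp$. Hence $\mathrm{Reg}_\Pi=uL_\theta$ on $\Pi$. For any kernel $p$, averaging over $\theta'$ gives

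$$
\min_{f\in\mathcal F}\|f-f_\theta\|_p^2\le9\,\mathbb E_x\max_a\chi\eta^2.\tag{8}
$$

All classes in this appendix have size at most $2(M+1)^{2d}\le T^{5d}$.

**Lemma 11 (Profile design).** *If $1/M\le s<1/(288K)$, there is a design with $G\ge\epsilon_0(s)/16$ and $\mathbb E_x\max_a\chi\eta^2\le s/4$.*

*Proof.* The normalizer $\nu=\nu_{f_0}(x,\gamma)$ is non-increasing and $1$-Lipschitz in $\gamma$. Its defining constraint gives $K-1-\gamma/24\le\nu\le K-1$. Hence some $\gamma>0$ solves $\nu_{f_0}(\gamma)=\gamma^2s$. This solution exceeds $12(K-1)$, since otherwise $\nu_{f_0}(\gamma)\ge(K-1)/2>\gamma^2s$.

For $a\ne a^*(x)$, put

$$
\eta=\Delta_0+\frac\nu\gamma=\frac1{\gamma w}\le\frac18,\qquad \chi=\frac{\lfloor M\nu w^2/4\rfloor}{M}\le\frac w4 .
$$

This is a design. Since $\chi\eta^2\le\nu/(4\gamma^2)$, the second claim holds.

At each context, either $\nu=0$ or $\sum_{a\ne a^*}w=1$. Therefore

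$$
G\ge\frac{\nu_{f_0}(\gamma)}{4\gamma}-\frac{K-1}{8M}\ge\frac{\gamma s}8 .
$$

Lemma 3(c) applies to any model when the arms are finite. It gives $\epsilon_0(s)^2\le2(\gamma s)^2+\gamma s\,\epsilon_0(s)$, so $\epsilon_0(s)\le2\gamma s$. ∎

**Flat design.** For a target $G'\in[(K-1)/M,\,1/64]$, put $\eta=1/8$ and $\chi=\lceil8MG'/(K-1)\rceil/M$ at every $a\ne a^*(x)$. Then $G=(K-1)\chi/8\in[G',2G']$ and $\sum_a\chi=8G\le1/4$.

### D.3 Lower Bound Argument

Draw the coordinates of $\theta$ independently. Each equals $\perp$ with probability $1/2$ and is otherwise uniform on $\mathbb Z_M$. Under this prior, define

$$
I=u^2\,\mathbb E\sum_{t\le T}\mathbb I\{\theta_{i_t}=\perp\}\,\chi(x_t,a_t)\,\eta(x_t,a_t)^2 .
$$

**Lemma 12.** *If an algorithm outputs $\hat\pi\in\{\pi_{\theta'}\}_{\theta'\in\Theta}$ and $I\le d/128$, then $\mathbb P(L_\theta(\hat\pi)\ge G/8)\ge1/7$. The same holds if contexts are sometimes drawn from a second space on which nothing depends on $\theta$, with those rounds omitted from $I$.*

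*Proof.* Let $P_{i,j}$ be the law of the history and output given $\theta_i=j$. Apply the chain rule conditionally on the other coordinates of $\theta$, and then use convexity of KL. For $j\in\mathbb Z_M$, this gives

$$
\mathrm{KL}(P_{i,\perp}\|P_{i,j})\le\tfrac{16}3u^2\,\mathbb E_{i,\perp}\sum_t\mathbb I\{i_t=i,\ a_t=b(x_t,l_t+j)\}\,\eta(x_t,a_t)^2 .
$$

Rounds in the second space contribute nothing. Averaging over $j$ replaces the condition on $a_t$ by the factor $\chi(x_t,a_t)$. The average divergence over $(i,j)$ is thus at most $32I/(3d)\le1/12$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

For $\pi=\pi_{\theta'}$, abbreviate $\pi(x,i,l)$ to $\pi$ and let

$$
Y_{i,j}(\pi)=\mathbb E_{x,l}\big[\eta(x,\pi)\,\mathbb I\{\pi=b(x,l+j)\}\big]\in[0,G].
$$

Its average over $j$ is $\mathbb E_{x,l}[\eta(x,\pi)\chi(x,\pi)]\le\frac14\mathbb E_{x,l}\,\eta(x,\pi)\le G/4$. Changing measure from $P_{i,j}$ to $P_{i,\perp}$ gives

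$$
\mathbb E\,R_{e_\theta}(\hat\pi)=\frac1{2dM}\sum_{i,j}\mathbb E_{i,j}Y_{i,j}(\hat\pi)\le\frac12\Big(\frac G4+\frac G4\Big).
$$

Since $\mathbb E\,R_{e_\theta}(\pi_\theta)=G/2$, we get $\mathbb E L_\theta(\hat\pi)\ge G/4$. The claim follows from $L_\theta\le G$. ∎

In the flat design, each pull of an arm other than $a^*$ in a block with $\theta_i=\perp$ costs $1/4$. Hence $I\le u^2\chi\,\mathbb E[\mathrm{CReg}_T]/16$, and

$$
I>\frac d{128}\quad\Longrightarrow\quad\mathbb E[\mathrm{CReg}_T]\ge\frac{d(K-1)}{64u^2G}.\tag{9}
$$

It suffices to prove each part of Theorem 3 under the prior, since some instance then attains the bound.

*Proof of Theorem 3(a).* Use the profile design, for which $I\le u^2Ts/4$.

If $B\le\zeta$, take $s=\zeta/288$, $u=3$ and the well-specified classes. Then $I\le d/128$. By Lemmas 12, 11 and 1(c), with probability at least $1/7$ the simple regret is at least

$$
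G/8\ge\epsilon_0(s)/128\gtrsim\sqrt{\zeta\kappa_0(B+\zeta)}.
$$

If $B>\zeta$, take $s=B/3$, $u^2=\zeta/(32s)\le1$ and the misspecified classes. Again $I\le d/128$, and (8) bounds the bias by $9s/4\le B$. With probability at least $1/7$, the simple regret is at least

$$
uG/8\gtrsim\sqrt{\zeta/s}\;\epsilon_0(s)=\sqrt{\zeta\kappa_0(B/3)}\gtrsim\sqrt{\zeta\kappa_0(B+\zeta)}.\qquad∎
$$

*Proof of Theorem 3(b).* Let $y=\sqrt{K\zeta/\omega}$. The range of $\omega$ and Lemma 1 give

$$
(K-1)/T\le\epsilon_0(\zeta)\le y\le\sqrt c.
$$

Since $\sqrt{\omega K\zeta}=\omega y$, we must prove a lower bound of order $T\omega(y+\epsilon_0(B))$.

**Case 1: $\epsilon_0(B)\le1700y$.** Use the flat design with $G'=9y$, $u=3$ and the well-specified classes. Since $G/8>y$, the algorithm's guarantee and Lemma 12 force $I>d/128$. By (9),

$$
\mathbb E[\mathrm{CReg}_T]\gtrsim dK/y=T\omega y,
$$

which suffices in this case.

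**Case 2: $\epsilon_0(B)>1700y$.** Here $B>\zeta$. Add a fair coin to the context.

- On heads, use the profile design with $s=B/3$. Its gain satisfies $G_1\ge\epsilon_0(B)/48$. The true mean is $f^\circ$, and the models are $f^\circ+3e_{\theta'}$ for $\theta'\in\mathbb Z_M^d$.
- On tails, use the flat design with $G'=\epsilon_0(B)/100$, so that its gain satisfies $G\le G_1$. Take $u=17y/G\le1$. The true mean is $f_\theta$, and the models are all $f_{\theta''}$ with $\theta''\in\Theta$.

Let $\mathcal F$ contain every pair consisting of a model on heads and a model on tails. The averaging argument of (8) bounds its bias by $B$. Its greedy policies play $a^*$ on tails and have $\mathrm{Reg}=G_1$.

Let $\Pi$ contain these greedy policies. For each $\theta'\in\mathbb Z_M^d$, let it also contain the policy that plays $a^*$ on heads and $\pi_{\theta'}$ on tails. With $e_\theta$ and $L_\theta$ computed on tails, this last policy has

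$$
\mathrm{Reg}=G-\tfrac u2R_{e_\theta}(\pi_{\theta'}).
$$

Since $G\le G_1$, the best policy in $\Pi$ has $\mathrm{Reg}=G-\frac u2R_{e_\theta}(\pi_\theta)$. It follows that every $\pi\in\Pi$, greedy or not, satisfies $\mathrm{Reg}_\Pi(\pi)\ge\frac u2L_\theta(\pi)$.

On tails, each $\pi\in\Pi$ equals some $\pi_{\theta'}$ with $\theta'\in\Theta$, so Lemma 12 applies. Since $uG/16>y$, the algorithm's guarantee forces $I>d/128$. By (9),

$$
\mathbb E[\mathrm{CReg}_T]\gtrsim\frac{dKG}{y^2}=T\omega G\gtrsim T\omega\,\epsilon_0(B).\qquad∎
$$

## E Additional Details

### E.1 The Evaluation Oracle of KZAB

Let $V(p,q)=\mathbb E_x\int q^2/p\,d\mu$. Given two models and one extra kernel $q_1$, the oracle in Assumption 2 of KZAB returns estimates such that, with probability at least $1-3\delta'$,

$$
|\hat R(q)-R(q)|\le\sqrt{2V(p,q)\xi}+2\xi/\inf p,\qquad|\hat R_f(q)-R_f(q)|\le\sqrt{2\xi}
$$

for all $q\in\Pi\cup\{q_1\}$ and both models $f$. A second call covers $q_2$.

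Set $\widehat{\mathrm{Adv}}(q)=\hat R(q)-\hat R(\pi_g)$ and $\widehat{\mathrm{Reg}}_f(q)=\hat R_f(\pi_f)-\hat R_f(q)$. Since $p\ge\pi_g/2$, we have $V(p,\pi_g)\le2$. The triangle inequality then gives $\sqrt{V(p,q)}\le\sqrt{W(p;q,\pi_g)}+\sqrt2$. The two errors are thus at most

$$
(\sqrt{2W}+4)\sqrt\xi+4\xi/\inf p\qquad\text{and}\qquad2\sqrt{2\xi}.
$$

Since $\sqrt{2W}+4\le5\sqrt{W+1}$, Assumption 2 holds with $\sigma=1$.

### E.2 Finite Classes

Suppose $\mathcal A$ is finite and $|\mathcal F|,|\Pi|\le F$. Take $\xi(n,\delta')=C\ln(6F/\delta')/n$ for a large universal constant $C$.

The variable $r(a)(q(a|x)-\pi_g(a|x))/p(a|x)$ has mean $\mathrm{Adv}(q)$, second moment at most $W(p;q,\pi_g)$, and absolute value at most $1/\inf p$. The variable $\sum_aq(a|x)\Delta_f(x,a)$ lies in $[0,1]$, so its second moment is at most its mean $\mathrm{Reg}_f(q)$. Bernstein's inequality and a union bound give Assumption 2 with $\sigma=0$.

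For regression, the excess loss $(f-r)^2-(f^*-r)^2$ lies in $[-1,1]$. It has mean $\|f-f^*\|_p^2$ and second moment at most four times that mean. By Bernstein's inequality, with probability at least $1-\delta'$, its sample mean is within $\frac12\|f-f^*\|_p^2+\xi/4$ of its expectation for every $f\in\mathcal F$. The least squares fit $h$ therefore satisfies

$$
\|h-f^*\|_p^2\le3\min_{f\in\mathcal F}\|f-f^*\|_p^2+\xi .
$$

On a $(d,B)$-problem, this is Assumption 1 with bias $3B$.
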